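# The Mixing Coefficient in Relative Density Ratio Estimation: Invariance, Rigidity and Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unbounded density ratio can be estimated by fitting the bounded relative density ratio in a reproducing kernel Hilbert space (RKHS) and transforming back. The user picks a mixing coefficient $\alpha$, and the guarantees assume a source condition at that $\alpha$. We ask whether this condition describes the two distributions or the user's choice. For an RKHS containing the constants, the condition of order $1/2$ is independent of $\alpha$ exactly when the space is an inverse-closed algebra. Above order $1/2$, no positive nonconstant kernel transfers it uniformly between coefficients. For the Gaussian kernel and nondegenerate distributions, it holds for at most one $\alpha$. If it holds there, the usual estimator converges at the rate $n^{-\Theta(1/\log\log n)}$ at every other coefficient. For Matérn kernels with RKHS $H^s$, a wrong coefficient has worst-case rate exactly $n^{-s/(2s+d)}$, however high the order at the right coefficient and even with oracle regularization. Finally, selecting the coefficient from the data removes these losses, without a logarithmic factor.

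## 1 Introduction

Importance weighting corrects for covariate shift by means of the density ratio $\theta=d\rho^T/d\rho^S$ of the target distribution to the source distribution. This ratio is often unbounded, whereas an RKHS with a bounded kernel contains only bounded functions. Liu, Fan, Shi and Guo (2026) therefore estimate the relative density ratio of Yamada et al. (2013) and invert it. For a mixing coefficient $\alpha\in(0,1)$, put
$$\rho_\alpha=(1-\alpha)\rho^S+\alpha\rho^T,\qquad \phi_\alpha=\frac{d\rho^T}{d\rho_\alpha}=T_\alpha(\theta),\qquad T_\alpha(t)=\frac{t}{\alpha t+1-\alpha}.$$
Every $\phi_\alpha$ determines $\theta$, so the choice of $\alpha$ appears harmless. However, the smoothness assumption is made on $\phi_\alpha$. This paper determines what happens when it holds at one coefficient and the user chooses another.

Let $\mathcal X$ be a compact metric space and $K$ a continuous positive semi-definite kernel with $\max_xK(x,x)=1$. Write $\mathcal H$ for its RKHS, $K_x=K(\cdot,x)$, and $\|\cdot\|_\rho$ for the norm of $L^2(\rho)$. The operator $L_\rho f=\int f(x)K_x\,d\rho(x)$ acts on both $L^2(\rho)$ and $\mathcal H$, and we abbreviate $L_\alpha=L_{\rho_\alpha}$. A *pair* consists of probability measures $\rho^T\ll\rho^S$. It is *fully supported* if $\operatorname{supp}\rho^S=\mathcal X$.

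**Definition 1 (Source norm).** For $\iota>0$, let
$$R_\alpha(\iota)=\inf\{\|\varpi\|_{\rho_\alpha}:\ \phi_\alpha=L_\alpha^\iota\varpi\},\qquad \inf\emptyset=\infty .$$
The *source condition of order $\iota$ holds at $\alpha$* if $R_\alpha(\iota)<\infty$.

The source norm is nondecreasing in $\iota$. For $\iota\ge1/2$, we have $R_\alpha(\iota)\le R$ exactly when $\phi_\alpha$ agrees almost everywhere with $L_\alpha^{\iota-1/2}w$ for some $w\in\mathcal H$ with $\|w\|_{\mathcal H}\le R$.

**Definition 2 (Filter functions).** Functions $g_\mu:[0,1]\to[0,\infty)$, $\mu>0$, form a filter of qualification $\tau\ge1$ if there are constants $E,F$ with
$$t^cg_\mu(t)\le E\mu^{c-1}\quad(0\le c\le1),\qquad t^c|1-tg_\mu(t)|\le F\mu^c\quad(0\le c\le\tau).\tag{1}$$

Ridge regression, gradient flow and spectral cutoff are examples. We fix a filter throughout. Given independent samples of size $n$ from $\rho^S$ and $\rho^T$, let $\hat\rho^S,\hat\rho^T$ be their empirical measures, $\hat\rho_\alpha$ the corresponding mixture, and $\hat L_\alpha=L_{\hat\rho_\alpha}$. The estimators of Liu et al. are
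$$\hat\phi_{\alpha,\mu}=g_\mu(\hat L_\alpha)\hat\zeta,\qquad \hat\theta_{\alpha,\mu,D}=T_\alpha^{-1}\big([\hat\phi_{\alpha,\mu}]_0^{T_\alpha(D)}\big),$$
where $\hat\zeta=\int K_x\,d\hat\rho^T$ and $[\cdot]_0^u$ denotes clipping to $[0,u]$. If $R_\alpha(\iota)<\infty$ with $\iota\in[1/2,\tau]$, they obtain the rate $n^{-\iota/(2\iota+1)}$ for $\phi_\alpha$ with $\mu=n^{-1/(2\iota+1)}$.

Two relative ratios are linked by a Möbius map:
$$\phi_\beta=M(\phi_\alpha),\qquad M(t)=M_{\alpha,\beta}(t)=\frac{t}{a+bt},\qquad a=\frac{1-\beta}{1-\alpha},\quad b=1-a.\tag{2}$$
Here $a+bt>0$ on $[0,1/\alpha]$ and $d\rho_\beta=(a+b\phi_\alpha)\,d\rho_\alpha$. Also, $b\ne0$ when $\beta\neq\alpha$.

This smooth map can destroy a source condition. Take $K(x,y)=e^{-|x-y|}$ on $[0,1]$ and distributions with positive continuous densities. Every $f$ in the range of $L_\alpha$ or $L_\beta$ satisfies $f'(0)=f(0)$. If the condition of order $1$ held at both coefficients, we would have $tM'(t)=M(t)$ at $t=\phi_\alpha(0)>0$, which is false.

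Our main contributions are the following.

1. We characterize the spaces for which the condition of order $1/2$ is independent of $\alpha$, and show that this independence does not extend to higher orders.
2. We determine the cost of a wrong coefficient for Gaussian and Matérn kernels, with matching upper and lower bounds.
3. We give an estimator that needs the source condition at only one unknown coefficient, of unknown order.

Section 2 states the results and Section 3 compares them with earlier work. Section 4 contains the proofs, and the Appendix collects auxiliary lemmas.

## 2 Main Results

The Gaussian and Matérn kernels are taken on $\mathcal X=[0,1]^d$. With $r=|x-y|/\ell$ for a fixed $\ell>0$, they are $e^{-r^2/2}$ and $2^{1-\nu}\Gamma(\nu)^{-1}r^\nu\mathsf K_\nu(r)$, where $\nu>0$ and $\mathsf K_\nu$ is the modified Bessel function. The Matérn RKHS is $H^s(\mathcal X)$ with $s=\nu+d/2$.

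### 2.1 Dependence of the Source Condition on the Coefficient

We call $\mathcal H$ an *inverse-closed algebra* if it is closed under pointwise products and contains $1/h$ for every strictly positive $h\in\mathcal H$. The first theorem assumes $1\in\mathcal H$, which is needed just to cover the case $\rho^S=\rho^T$.

**Theorem 1.** *Suppose that $1\in\mathcal H$, and fix $\alpha\ne\beta$. The following are equivalent.*

*(i) Every fully supported pair with $R_\alpha(1/2)<\infty$ has $R_\beta(1/2)<\infty$.*

*(ii) $\mathcal H$ is an inverse-closed algebra.*

Thus transfer between two given coefficients implies transfer between all of them. Matérn spaces satisfy (ii).

In contrast, (ii) fails if $\mathcal H$ contains a nonconstant $u$ and all its members extend holomorphically to one connected complex neighborhood of a cube $\mathcal X$. Indeed, $u$ takes a nonreal value $p+iq$ there. The function $(u-p)^2+q^2$ is then positive on $\mathcal X$ but has a zero in that neighborhood.

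At higher orders, an algebra structure no longer suffices.

**Theorem 2.** *(a) Let $K$ be pointwise positive and nonconstant, and let $\alpha\neq\beta$. There is a sequence of fully supported pairs along which $R_\alpha(\iota)\le2^\iota/\alpha$ for every $\iota>0$, while $R_\beta(\iota)\to\infty$ for every $\iota>1/2$.*

*(b) Let $K$ be a Matérn kernel. There is a dense $G_\delta$ set $\mathcal G$ of probability measures, in the weak topology, such that for every pair with $\rho^S\in\mathcal G$ and $\theta\in L^2(\rho^S)$, the set*
$$\{\alpha\in(0,1):\ R_\alpha(\iota)<\infty\text{ for some }\iota>1/2\}$$
*has at most one element. Moreover, for each $\alpha$ there is a fully supported pair for which this set is $\{\alpha\}$ and $R_\alpha(\iota)<\infty$ for all $\iota$.*

### 2.2 The Cost of a Wrong Coefficient

For the Gaussian kernel, the failure occurs for every nondegenerate pair and at every positive order.

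**Theorem 3.** *Let $K$ be Gaussian. Consider a fully supported pair with $R_\alpha(1/2)<\infty$ whose source is not singular with respect to Lebesgue measure. Let $\beta\ne\alpha$.*

*(a) $R_\beta(\iota)=\infty$ for every $\iota>0$.*

*(b) For each $A>0$ there are $C,D_0$ such that, for all large $n$, every sample, every $\mu\ge n^{-A}$ and every $D\ge D_0$,*
$$\min\big\{\|\hat\phi_{\beta,\mu}-\phi_\beta\|_{\rho_\beta},\ \|\hat\theta_{\beta,\mu,D}-\theta\|_{\rho^S}\big\}\ge n^{-C/\log\log n}.$$

*(c) If $\mu=n^{-\varsigma}$ with $0<\varsigma\le1/2$, there is $c>0$ such that $\|\hat\phi_{\beta,\mu}-\phi_\beta\|_{\rho_\beta}\le n^{-c/\log\log n}$ with probability tending to one.*

For such pairs, whenever the theorem of Liu et al. applies at one coefficient, their estimator has no polynomial rate at any other.

Theorem 3 concerns polynomially small $\mu$. For Matérn kernels we obtain a loss that no choice of $\mu$ can repair.

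**Theorem 4.** *Let $K$ be a Matérn kernel, $\alpha\neq\beta$, $\iota\ge1/2$ and $R\ge2^\iota/\alpha$. Put $r_n=n^{-s/(2s+d)}$.*

*(a) For each $\delta\in(0,1)$ there are $C$ and $\mu_n\asymp r_n^2$ such that, for large $n$ and every pair with $R_\alpha(\iota)\le R$, we have $\|\hat\phi_{\beta,\mu_n}-\phi_\beta\|_{\rho_\beta}\le Cr_n$ with probability at least $1-\delta$.*

*(b) There are $c>0$ and, for each large $n$, a pair with $R_\alpha(\iota)\le R$ and $\theta\le2$ such that, with probability tending to one,*
$$\inf_{\mu>0}\|\hat\phi_{\beta,\mu}-\phi_\beta\|_{\rho_\beta}\ge cr_n,\qquad \inf_{\mu>0,\ D\ge3}\|\hat\theta_{\beta,\mu,D}-\theta\|_{\rho^S}\ge cr_n .$$

The infima allow tuning with knowledge of both the sample and the truth. In the worst case, a wrong coefficient therefore forfeits all smoothness beyond order $1/2$.

### 2.3 Adaptation to an Unknown Coefficient

Let $\mathcal N_\alpha(\mu)=\operatorname{Tr}\big(L_\alpha(L_\alpha+\mu)^{-1}\big)$ be the effective dimension.

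**Assumption 1 (Source condition at some coefficient).** There are $\alpha\in(0,1)$, $\iota\in[1/2,\tau]$, $p\in(0,1]$ and $R\ge1$ such that $R_\alpha(\iota)\le R$ and $\mathcal N_\alpha(\mu)\le R\mu^{-p}$ for $0<\mu\le1$.

The second inequality always holds with $p=1$. For Matérn kernels it holds with $p=d/(2s)$, by Lemma 2.

Take $2n$ observations from each distribution. From the first $n$ of each, compute the candidates
$$\psi_{\alpha',\mu}=M_{\alpha',1/2}\big([\hat\phi_{\alpha',\mu}]_0^{1/\alpha'}\big),\qquad \alpha'\in\{\tfrac1n,\dots,\tfrac{n-1}n\},\quad \mu\in\{2^{-j}:0\le j\le\log_2n\}.$$
Denote the remaining source and target observations by $x_j$ and $x_j'$. Let $\tilde\psi$ be a candidate minimizing
$$\hat J(\psi)=\frac1n\sum_{j=1}^n\Big(\tfrac12\psi(x_j)^2+\tfrac12\psi(x_j')^2-2\psi(x_j')\Big),$$
and put $\tilde\theta_D=\min\{\tilde\psi/(2-\tilde\psi),D\}$, with $2/0=\infty$.

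**Theorem 5.** *Suppose that Assumption 1 holds. Let $\varepsilon_n=n^{-\iota/(2\iota+p)}$ and $\delta\in(0,1)$. For large $n$, with probability at least $1-\delta$,*
$$\|\tilde\psi-\phi_{1/2}\|_{\rho_{1/2}}\le C\varepsilon_n .$$
*If also $\int\theta^m\,d\rho^S\le\Xi$ for some $m>2$, then on the same event the choice $D=\varepsilon_n^{-2/(m+1)}$ gives*
$$\|\tilde\theta_D-\theta\|_{\rho^S}\le(C+\Xi^{1/2})\,\varepsilon_n^{(m-2)/(m+1)}.$$
*The constant $C$ and the threshold on $n$ depend only on $\alpha,\iota,p,R,\delta$ and the filter.*

The estimator $\tilde\psi$ uses none of $\alpha,\iota,p,R$. By Theorems 2 and 3, the source condition of order $\iota$ may fail at every point of the grid. The proof therefore treats a nearby grid point as a perturbation of the empirical operator at $\alpha$.

For Matérn kernels, $\varepsilon_n=n^{-2s\iota/(4s\iota+d)}$. This is polynomially smaller than the lower bound of Theorem 4 for every $\iota>1/2$.

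## 3 Related Works and Discussions

### 3.1 Relative Density Ratio Estimation

Yamada et al. (2013) introduced the relative ratio. De la Concha et al. (2023) and Liu et al. (2026) prove rates under source conditions at the coefficient supplied to the algorithm. With $p=1$, Theorem 5 recovers the latter's rate for the relative ratio without knowing that coefficient. It improves the rate when $p<1$. For $\theta$, it replaces their factor $1-4/m$ in the exponent by the larger factor $(m-2)/(m+1)$. We make no optimality claim in $m$.

Bach (2026) integrates least-squares problems over the mixing coefficient. He shows that the resulting divergence bound is tight exactly when the centered relative ratio is representable by the features at almost every coefficient used. Theorems 1–3 address when representability at one coefficient implies it at others. This issue does not arise for Hölder assumptions placed on the ratio itself, as in Xu et al. (2025) and Holzmann and Meister (2026).

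Zellinger et al. (2023) adapt to the order of a source condition for a fixed loss. Our upper bounds use standard operator methods (Bauer et al., 2007; Caponnetto and De Vito, 2007; Blanchard and Mücke, 2018) and hold-out selection (Caponnetto and Yao, 2010). To our knowledge, the dependence on the mixing coefficient and the resulting lower bounds have not been studied.

### 3.2 Nonlinear Maps on Function Spaces

Theorem 1 belongs to the theory of functions that operate on a function space (Helson et al., 1959; de Leeuw and Katznelson, 1963). Its recovery of squares from reciprocals is a variant of the identity of Hua (1949). RKHSs with an algebra structure are studied by Giannakis and Montgomery (2024). Theorem 2(b) was suggested by the result of Ben-Bassat et al. (1999) that squaring takes nonconstant functions out of the domain of the Laplacian on the Sierpiński gasket.

Smale and Zhou (2003) showed that analytic kernels approximate functions of finite smoothness slowly. In Theorem 3 the target is analytic, and the obstruction is a complex pole created by the change of coefficient. Much smaller regularization parameters can overcome misspecification in Gaussian kernel regression (Lin and Reimherr, 2025). Theorem 3(b) does not cover such choices, whereas Theorem 4(b) covers every $\mu$.

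### 3.3 Future Work

The hard pairs in Theorem 4 are finitely supported and depend on $n$, and weakly generic measures are singular. The example in Section 1 shows that source conditions also fail to transfer for regular densities, but we have not determined the exact statistical cost in that class. It would also be interesting to adapt over larger families of transformations than (2).

## 4 Proofs of Main Results

We first prove the structural results, then the bounds at a wrong coefficient, and finally the adaptive bound. Constants $c,C$ may change between lines.

One construction is used repeatedly. If $\rho$ is a probability measure and $f$ is continuous with $0<f<1/\alpha$ and $\int f\,d\rho=1$, then
$$\rho^T=f\rho,\qquad \rho^S=\frac{1-\alpha f}{1-\alpha}\,\rho\tag{3}$$
is a pair with $\rho_\alpha=\rho$ and $\phi_\alpha=f$.

### 4.1 Proof of Theorem 1 and Theorem 2

**Proof of Theorem 1.** Assume (ii), and let $f\in\mathcal H$ represent $\phi_\alpha$. Full support gives $0\le f\le1/\alpha$ everywhere. Hence $a+bf>0$ and $M(f)\in\mathcal H$.

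Now assume (i). Fix a fully supported probability measure $\rho$ and $0<\eta<|b|\min\{1,1/\alpha-1\}$. Call a positive function $h$ *flat* if $\max h\le(1+\eta)\min h$.

We claim that $1/h\in\mathcal H$ for every flat $h\in\mathcal H$. Rescale so that $\int h\,d\rho=1$, which gives $|h-1|\le\eta$. Then $f=1+(h-1)/b$ is admissible in (3), and $a+bf=h$. By (i), continuity and full support, $M(f)=(1-a/h)/b$ belongs to $\mathcal H$. This proves the claim.

For $u\in\mathcal H$ and small $t>0$, the functions $1\pm tu$ are flat, so
$$\frac1{1+tu}+\frac1{1-tu}=\frac2{1-t^2u^2}\in\mathcal H .$$
This function is also flat. Taking its reciprocal gives $u^2\in\mathcal H$, and polarization shows that $\mathcal H$ is an algebra.

Finally, let $h\in\mathcal H$ be positive with $\max h=1$, and put $u=1-h$. For large $N$ the function $1-u^N$ is flat. Hence $1/h=(1+u+\dots+u^{N-1})/(1-u^N)\in\mathcal H$. ∎

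Theorem 2 requires three propositions. Fix $x_0$ with $K(x_0,x_0)=1$.

**Proposition 1.** *Let $K$ be pointwise positive. For every $\rho$ in a weak neighborhood of $\delta_{x_0}$, there is $f_\rho\in\mathcal H$ for which (3) defines a pair $P_\rho$ with $R_\alpha(\iota)\le2^\iota/\alpha$ for all $\iota>0$. Moreover, $f_\rho\to K_{x_0}$ in $\mathcal H$ as $\rho\to\delta_{x_0}$.*

*Proof.* For the operators on $\mathcal H$,
$$\|L_\rho-L_{\rho'}\|_{HS}^2=\iint K^2\,d(\rho-\rho')\,d(\rho-\rho').$$
Thus $L_\rho$ converges in norm to the orthogonal projection onto the unit vector $K_{x_0}$. Its largest eigenvalue tends to $1$, and a corresponding unit eigenvector tends to $K_{x_0}$. Let $f_\rho$ be this eigenvector divided by its $\rho$-integral, which tends to $1$.

Since $0<K_{x_0}\le1$, we have $0<f_\rho<1/\alpha$ for $\rho$ near $\delta_{x_0}$. The eigenvalue is also at least $1/2$ there, which gives the bound on the source norm. ∎

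**Proposition 2.** *Let $\rho_j\to\rho$ weakly, and let $\pi_j$ be probability measures with $\|d\pi_j/d\rho_j\|_{\rho_j}\le R$. Let $f_j=L_{\pi_j}^cw_j$, where $0<c\le1/2$ and $\|w_j\|_{\mathcal H}\le R$. Then a subsequence of $(f_j)$ converges uniformly to an element of*
$$V_\rho=\overline{\operatorname{span}}\{K_x:x\in\operatorname{supp}\rho\}.$$

*Proof.* A subsequence converges weakly in $\mathcal H$ to some $f$. Bounded subsets of $\mathcal H$ are equicontinuous, so the convergence is uniform. A unit vector $e\perp V_\rho$ vanishes on $\operatorname{supp}\rho$, and hence
$$\langle L_{\pi_j}e,e\rangle=\int e^2\,d\pi_j\le R\Big(\int e^4\,d\rho_j\Big)^{1/2}\to0 .$$
Jensen's inequality gives $|\langle f_j,e\rangle|\le R\|L_{\pi_j}^ce\|_{\mathcal H}\le R\langle L_{\pi_j}e,e\rangle^c\to0$. Thus $f\in V_\rho$. ∎

**Proposition 3.** *Let $K$ be a Matérn kernel, $a>0$ and $b\neq0$. Let $f,v$ be finite linear combinations of functions $K_{x_i}$ with distinct centers in the interior of $\mathcal X$. If $(a+bf)v=f$ on $\mathcal X$, then $f=0$.*

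*Proof.* Rescale so that $\ell=1$.

*Case 1: $\nu-\frac12\notin\mathbb Z$.* The Bessel series writes the kernel as $A(r^2)+\sigma(r)$, where
$$\sigma(r)=r^{2\nu}B(r^2)\ \ (\nu\notin\mathbb Z),\qquad \sigma(r)=r^{2\nu}B(r^2)\log r\ \ (\nu\in\mathbb Z),$$
with $A,B$ entire and $B(0)\ne0$. Along a unit-speed line passing through $x_i$ at $t=0$,
$$a+bf=U(t)+c\,\sigma(|t|),\qquad 1-bv=V(t)+c'\sigma(|t|).$$
Here $U,V$ are analytic near $0$, and $c$ is $b$ times the coefficient of $K_{x_i}$ in $f$. The hypothesis says that $(a+bf)(1-bv)=a$, that is,
$$(UV-a)+(c'U+cV)\sigma+cc'\sigma^2=0 .$$

If $\nu\in\mathbb Z$, the coefficient of $\log^2|t|$ must vanish, so $cc'=0$. Otherwise $2\nu\notin\mathbb Z$. For $t>0$, the three terms are series with exponents in $\mathbb Z$, $2\nu+\mathbb Z$ and $4\nu+\mathbb Z$. The middle set is disjoint from the other two, so $c'U+cV=0$. Then $cc'|t|^{4\nu}B(t^2)^2$ is analytic at $0$. Since $4\nu$ is not an even integer, again $cc'=0$.

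So one of $a+bf$ and $1-bv$ is analytic at $t=0$. Their product is a nonzero constant, hence both are analytic and $c=0$. This holds for every $i$, so $f=0$.

*Case 2: $\nu-\frac12\in\mathbb Z$.* The kernel is a polynomial in $r$ times $e^{-r}$. On a unit-speed segment avoiding the centers, the distances $r_i(t)$ to $x_i$ are analytic algebraic functions. In the identity $f-av=bfv$, the left side is a combination of the functions $e^{-r_i}$ and the right side is a combination of the functions $e^{-r_j-r_k}$. All coefficients are algebraic.

No difference $r_i-r_j-r_k$ is constant, because analytic continuation to large $t$ turns each distance into $\pm t+O(1)$. Group the exponents that differ by constants. No group contains terms from both sides, so Lemma 3 shows that both sides vanish. Hence $f=av$ and $fv=0$, and $f=0$ on the segment. By continuity, $f=0$ on $\mathcal X$. ∎

**Proof of Theorem 2.** (a) Take fully supported $\rho_j\to\delta_{x_0}$ and the pairs $P_{\rho_j}$. Suppose that $R_\beta(\iota)$ is bounded along a subsequence, where we may assume $1/2<\iota\le1$. Proposition 2 applies to $M(f_{\rho_j})$ with $\pi_j=(a+bf_{\rho_j})\rho_j$. It shows that $M(K_{x_0})$ is a multiple of $K_{x_0}$.

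Then $a+bK_{x_0}$ is constant, so $K_{x_0}\equiv1$. It follows that $\|K_x-K_{x_0}\|_{\mathcal H}^2=K(x,x)-1\le0$ for all $x$. Thus $K$ is constant, a contradiction.

(b) For $k\ge3$, let $\mathcal B_k$ be the set of probability measures $\rho$ for which there are a fully supported pair and $\alpha,\beta\in[1/k,1-1/k]$ such that:

- $\rho^S$ and $\rho^T$ have densities of norm at most $k$ in $L^2(\rho)$;
- $|\alpha-\beta|\ge1/k$;
- $R_\alpha(\frac12+\frac1k)\le k$ and $R_\beta(\frac12+\frac1k)\le k$.

Suppose that $\rho_j\in\mathcal B_k$ converge to a measure $\rho$ with finite support in the interior of $\mathcal X$. Pass to a subsequence along which the coefficients converge. By Proposition 2, we may also assume that the continuous versions of the two relative ratios converge uniformly to $f,v\in V_\rho$.

By (2) and full support, $(a+bf)v=f$ on $\mathcal X$, with $a>0$ and $b\ne0$. Also $\max f\ge1$, because each relative ratio has mean one under its mixture. This contradicts Proposition 3. Such measures $\rho$ are dense, so $\mathcal B_k$ is nowhere dense.

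The fully supported measures form a dense $G_\delta$ set. Let $\mathcal G$ consist of those outside $\bigcup_k\overline{\mathcal B_k}$. By Baire's theorem, $\mathcal G$ is a dense $G_\delta$ set. A pair violating the first assertion would place $\rho^S$ in some $\mathcal B_k$. For the last assertion, take $P_\rho$ with $\rho\in\mathcal G$ close to $\delta_{x_0}$. ∎

### 4.2 Proof of Theorem 3 and Theorem 4

All our upper bounds follow from the next proposition. It allows a small error in the coefficient, as Theorem 5 will require.

**Proposition 4.** *Let $\alpha,\delta\in(0,1)$, $\iota\in[1/2,\tau]$ and $\mu\in(0,1]$. Suppose that*
$$\omega:=2\sqrt{\frac{\mathcal N_\alpha(\mu)+1}{\delta n}}\le\frac{\sqrt\mu}2.\tag{4}$$
*With probability at least $1-\delta$, for all $\alpha'\in(0,1)$ with $|\alpha'-\alpha|\le1/n$ and all $f=L_\alpha^{\iota-1/2}w$ with $w\in\mathcal H$,*
$$\|\hat\phi_{\alpha',\mu}-\phi_\alpha\|_{\rho_\alpha}\le C\Big(\|f-\phi_\alpha\|_{\rho_\alpha}+\mu^\iota\|w\|_{\mathcal H}+\omega(1+\|w\|_{\mathcal H})\Big),$$
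*where $C$ depends only on $\alpha,\iota,E,F$.*

*Proof.* Write $L=L_\alpha$, $A=\hat L_{\alpha'}$, $W=(L+\mu)^{-1/2}$ and $\zeta=\int K_x\,d\rho^T$. Since $\int\|WK_x\|_{\mathcal H}^2\,d\rho_\alpha=\mathcal N_\alpha(\mu)$, independence gives
$$\mathbb E\|W(\hat L_\alpha-L)\|_{HS}^2\le\frac{\mathcal N_\alpha(\mu)}n,\qquad \mathbb E\|W(\hat\zeta-\zeta)\|_{\mathcal H}^2\le\frac{\mathcal N_\alpha(\mu)}{\alpha n}.$$
Moreover, $\|A-\hat L_\alpha\|_{HS}\le2/n$, and (4) implies $n\mu\ge16$. By Markov's inequality, with probability at least $1-\delta$,
$$\|W(A-L)\|_{HS}\le\omega,\qquad \|W(\hat\zeta-\zeta)\|_{\mathcal H}\le\omega/\sqrt\alpha .$$
On this event $\|W^2(A-L)\|\le1/2$. A Neumann series and Lemma 1 yield
$$\|(A+\mu)^{-c}(L+\mu)^c\|\le2^c\qquad(0\le c\le1).\tag{5}$$

We have $\hat\phi_{\alpha',\mu}-f=g_\mu(A)(\hat\zeta-Af)-(I-g_\mu(A)A)f$. By (1) and (5), $\|\hat\phi_{\alpha',\mu}-f\|_{\rho_\alpha}\le4EP_1+\sqrt2P_2$, where
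$$P_1=\|W(\hat\zeta-Af)\|_{\mathcal H},\qquad P_2=\|(A+\mu)^{1/2}(I-g_\mu(A)A)f\|_{\mathcal H}.$$
Decomposing $\hat\zeta-Af=(\hat\zeta-\zeta)+L(\phi_\alpha-f)+(L-A)f$ gives
$$P_1\le\omega/\sqrt\alpha+\|\phi_\alpha-f\|_{\rho_\alpha}+\omega\|w\|_{\mathcal H}.$$

For $P_2$, put $c=\iota-1/2$. If $c\le1$, insert $(A+\mu)^c(A+\mu)^{-c}$ before $L^cw$. Then (1) and (5) give $P_2\le C\mu^\iota\|w\|_{\mathcal H}$. If $c>1$, write $L^c=A^c+(L^c-A^c)$. Lemma 1 gives $\|L^c-A^c\|\le c\sqrt2\,\omega$, so $P_2\le C(\mu^\iota+\mu^{1/2}\omega)\|w\|_{\mathcal H}$. ∎

We next determine how well the Gaussian RKHS approximates $M(f)$. Put $\Lambda(B)=\log B/\log\log B$.

**Proposition 5.** *Let $K$ be Gaussian, $\alpha\ne\beta$, and $f\in\mathcal H\setminus\{0\}$ with $0\le f\le1/\alpha$. For each $\kappa>0$ there are $c,C>0$ such that, for all large $B$:*

*(i) $\sup_\Omega|u-M(f)|\ge e^{-C\Lambda(B)}$ whenever $\|u\|_{\mathcal H}\le B$ and $\Omega\subset\mathcal X$ has Lebesgue measure at least $\kappa$;*

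*(ii) $\sup_{\mathcal X}|u-M(f)|\le e^{-c\Lambda(B)}$ for some $u$ with $\|u\|_{\mathcal H}\le B$.*

*Proof.* Rescale so that $\ell=1$, and extend the members of $\mathcal H$ to $\mathbb C^d$ by Lemma 4.

We first show that $a+bf$ has a zero $z_0\in\mathbb C^d$. Restrict it to the complexification of a real line through a point where $f\neq0$. The restriction is a nonconstant entire function of order at most two. It is real on the real axis and tends to $a>0$ at both ends. If it had no zeros, Hadamard's theorem would write it as $e^q$ with $q$ a real polynomial. Then $q$ would be bounded on $\mathbb R$ and hence constant, a contradiction.

(i) Put $G=(a+bf)u-f$. Whatever $u$ is,
$$|G(z_0)|=a/|b|,\qquad |G(z)|\le CBe^{2|z|^2}.$$
Fix a ball of radius $r$ about the origin of $\mathbb C^d$ containing $\mathcal X$ and $z_0$. Let $G_N$ be the Taylor polynomial of $G$ of degree $N=\lceil4\Lambda(B)\rceil$. Cauchy's estimate on complex lines, at radius $\sqrt N\ge2r$, shows that on this ball
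$$|G-G_N|\le CBe^{2N}(r/\sqrt N)^N=B^{-1+o(1)}\le B^{-1/2}.$$
Lemma 5(a) now gives
$$a/|b|\le C_1^N\big(\sup\nolimits_\Omega|G|+2B^{-1/2}\big).$$
Since $C_1^NB^{-1/2}\to0$ and $|G|\le C|u-M(f)|$ on $\mathcal X$, (i) follows.

(ii) The function $e^{|x|^2/2}M(f(x))$ is analytic near $\mathcal X$. By Lemma 5, it is within $Ce^{-cN}$ of a polynomial $p_N$ of degree at most $N$ whose coefficients have absolute sum at most $C^N$. Lemma 4 gives $\|e^{-|x|^2/2}p_N\|_{\mathcal H}\le C^N\sqrt{N!}$. For $N=\lfloor\Lambda(B)\rfloor$ this is at most $B^{1/2+o(1)}$, which proves (ii). ∎

**Proof of Theorem 3.** Let $f\in\mathcal H$ represent $\phi_\alpha$. Full support gives $0\le f\le1/\alpha$. Since $f$ is analytic and nonzero, it is positive Lebesgue-almost everywhere. Hence there are $c_0\in(0,1)$ and a set $\Omega_0$ of positive Lebesgue measure on which
$$\rho^S\ge c_0\,\mathrm{Leb},\qquad c_0\le\theta\le1/c_0,\qquad T_\beta(\theta)=M(f).$$
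By Chebyshev's inequality, a function of $L^2(\rho^S)$-norm at most $\epsilon$ is bounded by $C\epsilon$ on at least half of $\Omega_0$. Proposition 5(i) therefore gives, for large $B$,
$$\inf_{\|u\|_{\mathcal H}\le B}\|u-\phi_\beta\|_{\rho_\beta}\ge e^{-C\Lambda(B)}.\tag{6}$$

(a) Suppose that $R_\beta(\iota)\le R<\infty$. Project $\phi_\beta$ onto the eigenspaces of $L_\beta$ with eigenvalues at least $R^2/B^2$. The result has $\mathcal H$-norm at most $B$ and error $O(B^{-2\iota})$, contradicting (6).

(b) For every sample, $\|\hat\phi_{\beta,\mu}\|_{\mathcal H}\le E/\mu\le En^A$. So (6) gives the first bound.

For the second, let $D\ge2/c_0$ and let $\epsilon=\|\hat\theta_{\beta,\mu,D}-\theta\|_{\rho^S}$, which we may assume is small. On half of $\Omega_0$ we have $|\hat\theta_{\beta,\mu,D}-\theta|\le C\epsilon<c_0$, so no clipping occurs there. Since $T_\beta$ is Lipschitz on $[0,\infty)$, we get $|\hat\phi_{\beta,\mu}-M(f)|\le C\epsilon$ on that set. Now apply Proposition 5(i).

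(c) As $L_\beta$ has finite trace, dominated convergence gives $\mu\mathcal N_\beta(\mu)\to0$. Since $n\mu^2\ge1$, condition (4) holds for each fixed $\delta$ and all large $n$. Apply Proposition 4 at the coefficient $\beta$ with $\iota=1/2$, taking $w$ from Proposition 5(ii) with $B=\mu^{-1/4}$. The error is at most $C(e^{-c\Lambda(B)}+\mu^{1/4})$, with constants independent of $\delta$. This proves (c). ∎

The lower bound in Theorem 4 uses a measure with three parts. A heavy atom keeps the source norm at $\alpha$ small, a fine grid penalizes small $\mu$, and a few light atoms penalize large $\mu$.

**Proof of Theorem 4.** (a) Let $f$ represent $\phi_\alpha$, with $\|f\|_{\mathcal H}\le R$. Choose $\Phi\in C^\infty(\mathbb R)$ equal to $M$ on $[0,1/\alpha]$. By Lemma 2, $\Phi\circ f$ represents $\phi_\beta$ and has norm bounded in terms of $R$, and $\mathcal N_\beta(\mu)\le C\mu^{-d/(2s)}$.

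Condition (4) holds when $\mu_n$ is a large constant multiple of $r_n^2$, and then $\omega=O(r_n)$. Apply Proposition 4 at $\beta$ with order $1/2$ and $w=\Phi\circ f$.

(b) *Step 1: a test direction.* The only fixed points of $M$ are $0$ and $1$. So $G=M(K_{x_0})-K_{x_0}\in\mathcal H$ is nonzero and $G(x_0)=0$. Consequently,
$$\langle M(K_{x_0}),G\rangle=\|G\|_{\mathcal H}^2>0 .$$
Take two disjoint closed dyadic subcubes avoiding $x_0$, and a smooth $\chi$ equal to $0$ on one and $1$ on the other. At least one of $\chi G$ and $(1-\chi)G$ has positive inner product with $M(K_{x_0})$. We obtain a dyadic cube $Q\not\ni x_0$ and a unit vector $e\in\mathcal H$ with
$$e=0\ \text{ on }Q\cup\{x_0\},\qquad \langle M(K_{x_0}),e\rangle=:4\gamma>0 .$$

Inversion is continuous in the Banach algebra $\mathcal H$. Proposition 1 therefore provides $\eta\in(0,1/4)$ and $c_0,C_0>0$ with the following property. Whenever $\rho(\{x_0\})\ge1-2\eta$, the pair $P_\rho$ exists, and its version $v=M(f_\rho)$ of $\phi_\beta$ satisfies
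$$c_0\le\theta\le2,\qquad \|v\|_{\mathcal H}\le C_0,\qquad \langle v,e\rangle\ge3\gamma.\tag{7}$$
In particular, $\rho^S,\rho^T,\rho_\beta$ are all comparable to $\rho$, with fixed constants.

*Step 2: the pair.* Let $q\asymp n^{-1/(2s+d)}$ be a power of $1/2$. Put $\Gamma=Q\cap q\mathbb Z^d$ and $N=|\Gamma|$. Then
$$q^s\asymp r_n,\qquad N\asymp q^{-d}\asymp nr_n^2,\qquad Nr_n^2\to0,$$
where the last relation uses $2s>d$. Let $t\in(0,1)$ and let $Z\subset\mathcal X$ be a finite set of dyadic points. Both will be chosen independently of $n$. We use $P_\rho$ with
$$\rho=(1-\eta-tr_n^2)\,\delta_{x_0}+\eta\,\mathrm{Unif}(\Gamma)+tr_n^2\,\mathrm{Unif}(Z).$$
For large $n$, (7) holds, $Z\cap Q\subset\Gamma$, and each point of $\Gamma$ has mass $\asymp1/N$.

*Step 3: the noise.* The constants in this step do not depend on $t$ or $Z$, although the required size of $n$ does. Statements about the sample hold with probability tending to one.

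Every atom has expected count at least a positive power of $n$. Chernoff's bound and a union bound give
$$\tfrac12\rho_\beta(\{x\})\le\hat\rho_\beta(\{x\})\le2\rho_\beta(\{x\})\qquad\text{at all atoms}.\tag{8}$$
At each atom define
$$\Delta_x=\hat\rho^T(\{x\})-v(x)\hat\rho_\beta(\{x\}),\qquad \xi_x=\Delta_x/\hat\rho_\beta(\{x\}).$$
At the finitely many atoms outside $\Gamma$, $\xi_x\to0$ in probability.

For $x\in\Gamma$, we have $\mathbb E\Delta_x=0$ and, by (7), $\operatorname{Var}\Delta_x\asymp1/(nN)$. Thus $S=\sum_{x\in\Gamma}\Delta_x^2$ has mean $\asymp1/n$. The vector $(\Delta_x)_{x\in\Gamma}$ is a sum of $2n$ independent centered vectors $V_i$ with $|V_i|\le C/n$ and covariance at most $C(n^2N)^{-1}I$. Hence
$$\operatorname{Var}S=\sum_i\operatorname{Var}|V_i|^2+4\sum_{i<j}\mathbb E\langle V_i,V_j\rangle^2\le C\big(n^{-3}+n^{-2}N^{-1}\big)=o(n^{-2}).$$
So $S\asymp1/n$, and (8) gives
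$$\frac1N\sum_{x\in\Gamma}\xi_x^2\asymp\frac Nn\asymp r_n^2.\tag{9}$$

We now interpolate the values $v(x)+\xi_x$. Let $\chi_0$ be the bump function of Lemma 2(c). For each atom $z\notin\Gamma$, fix a smooth $\chi_z$ that equals $1$ at $z$ and vanishes on $Q$ and at the other atoms. Put
$$y=v+\sum_{x\in\Gamma}\xi_x\,\chi_0\Big(\frac{\cdot-x}q\Big)+\sum_{z\notin\Gamma}\xi_z\chi_z .$$
By Lemma 2(c) and (9), the first sum has squared norm at most $Cq^{d-2s}Nr_n^2\le C$. The second sum tends to zero in $\mathcal H$. Therefore $\|y\|_{\mathcal H}\le B$ for a constant $B$.

For large $n$, $y(x)=\hat\rho^T(\{x\})/\hat\rho_\beta(\{x\})$ at every atom. This means that $\hat\zeta=\hat L_\beta y$, so $\hat\phi_{\beta,\mu}=g_\mu(\hat L_\beta)\hat L_\beta y$. By (1), (8) and (9), simultaneously for all $\mu>0$,
$$\|y-v\|_{\rho_\beta}\ge c_1r_n,\qquad \|\hat\phi_{\beta,\mu}-y\|_{\rho_\beta}\le\sqrt2FB\mu^{1/2},\qquad \|\hat\phi_{\beta,\mu}\|_{\mathcal H}\le EB.\tag{10}$$
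Since $|e|\le1$ and $e$ vanishes on $\Gamma\cup\{x_0\}$, we also have
$$|\langle\hat\phi_{\beta,\mu},e\rangle|\le EB\mu^{-1/2}\|e\|_{\hat\rho_\beta}\le C_1(tr_n^2/\mu)^{1/2}.\tag{11}$$

*Step 4: every $\mu$ fails.* Choose $\mu_0>0$ with $\sqrt2FB\mu_0^{1/2}\le c_1/2$. Next choose $t$ with $C_1(t/\mu_0)^{1/2}\le\gamma$. Kernel sections at dyadic points span a dense subspace, so we can finally choose $Z$ and numbers $c_z$ with
$$\Big\|e-\sum_{z\in Z}c_zK_z\Big\|_{\mathcal H}\le\frac{\gamma}{C_0+EB}.$$

If $\mu\le\mu_0r_n^2$, then (10) gives $\|\hat\phi_{\beta,\mu}-v\|_{\rho_\beta}\ge c_1r_n/2$.

If $\mu>\mu_0r_n^2$, then (7) and (11) give $\langle v-\hat\phi_{\beta,\mu},e\rangle\ge2\gamma$. Since $\|v-\hat\phi_{\beta,\mu}\|_{\mathcal H}\le C_0+EB$, it follows that
$$\sum_{z\in Z}c_z\,(v-\hat\phi_{\beta,\mu})(z)\ge\gamma .$$
So the error is at least $\gamma/\sum_z|c_z|$ at some point of $Z$. That point has $\rho_\beta$-mass at least $ctr_n^2/|Z|$, which proves the first bound.

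For $D\ge3$, (7) keeps $v$ a fixed distance from the clipping levels $0$ and $T_\beta(D)$. Also $|\hat\phi_{\beta,\mu}-v|\le C_0+EB$. Hence clipping reduces the pointwise error by at most a constant factor. Since $T_\beta$ is Lipschitz and $\rho^S$ is comparable to $\rho_\beta$, the second bound follows. ∎

### 4.3 Proof of Theorem 5

Write $\phi=\phi_{1/2}$ and $d(\psi)=\|\psi-\phi\|_{\rho_{1/2}}$. We first exhibit a good candidate. Take a grid point $\alpha'$ with $|\alpha'-\alpha|\le1/n$ and a grid value $\mu$ between $An^{-1/(2\iota+p)}$ and $2An^{-1/(2\iota+p)}$. Since $1+p\le2\iota+p$, condition (4) holds for a sufficiently large constant $A$. Proposition 4 gives
$$\|\hat\phi_{\alpha',\mu}-\phi_\alpha\|_{\rho_\alpha}\le C\varepsilon_n$$
with probability at least $1-\delta/2$.

The map $(\alpha',u)\mapsto M_{\alpha',1/2}([u]_0^{1/\alpha'})$ is jointly Lipschitz for $\alpha'$ near $\alpha$ and $u\in\mathbb R$. It sends $(\alpha,\phi_\alpha)$ to $\phi$. Since $\rho_\alpha$ and $\rho_{1/2}$ are comparable, $d(\psi_{\alpha',\mu})\le C\varepsilon_n$.

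Now condition on the first half of the data. Every candidate $\psi$ takes values in $[0,2]$. The difference $\hat J(\psi)-\hat J(\phi)$ is an average of $n$ independent terms with mean $d(\psi)^2$. Each term is bounded in absolute value by $2|\psi-\phi|(x_j)+2|\psi-\phi|(x_j')\le8$, so its second moment is at most $16d(\psi)^2$.

By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$ all candidates satisfy
$$|\hat J(\psi)-\hat J(\phi)-d(\psi)^2|\le\tfrac12d(\psi)^2+C\frac{\log(n/\delta)}n .$$
Thus $d(\tilde\psi)^2\le3\min_\psi d(\psi)^2+C\log(n/\delta)/n$. The last term is $o(\varepsilon_n^2)$ because $p>0$, which proves the first assertion.

For the second, put $\theta_D=\min\{\theta,D\}$. From $T_{1/2}(t)=2t/(1+t)$ we obtain
$$|\tilde\theta_D-\theta_D|\le\tfrac12(1+D)(1+\theta_D)|\tilde\psi-\phi|,\qquad d\rho^S=\frac2{1+\theta}\,d\rho_{1/2}.$$
Together with $\|\theta-\theta_D\|_{\rho^S}^2\le\Xi D^{2-m}$, this gives
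$$\|\tilde\theta_D-\theta\|_{\rho^S}\le(1+D)^{3/2}d(\tilde\psi)+\Xi^{1/2}D^{1-m/2}.$$
Substituting $D=\varepsilon_n^{-2/(m+1)}$ completes the proof. ∎

## Appendix

This appendix states the known results used in Section 4.

**Lemma 1.** *Let $A,B$ be bounded positive operators. For $0\le c\le1$, $\|A^cB^c\|\le\|AB\|^c$. If $A,B$ are Hilbert–Schmidt with operator norm at most $1$ and $c\ge1$, then $\|A^c-B^c\|_{HS}\le c\|A-B\|_{HS}$.*

The first inequality is from Cordes (1987). The second follows by taking matrix entries between eigenbases of $A$ and $B$.

**Lemma 2.** *Let $K$ be a Matérn kernel.*

*(a) $\mathcal H=H^s(\mathcal X)$ with equivalent norms. This space is a Banach algebra, and composition with any $\Phi\in C^\infty(\mathbb R)$ maps its bounded sets to bounded sets.*

*(b) $\operatorname{Tr}(L_\rho(L_\rho+\mu)^{-1})\le C\mu^{-d/(2s)}$ for all probability measures $\rho$ and $0<\mu\le1$.*

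*(c) Let $\chi_0$ be smooth, supported in the ball of radius $1/4$, with $\chi_0(0)=1$. For $q\le1$ and finite $\Gamma\subset q\mathbb Z^d$,*
$$\Big\|\sum_{x\in\Gamma}\xi_x\,\chi_0\Big(\frac{\cdot-x}q\Big)\Big\|_{\mathcal H}^2\le Cq^{d-2s}\sum_{x\in\Gamma}\xi_x^2 .$$

*Proof.* For (a), see Wendland (2005, Chapter 10) and Runst and Sickel (1996, Chapters 4–5).

For (b), let $\Pi$ project onto the span of the kernel sections on a grid of spacing $q$. The power function bound of Wu and Schaback (1993) gives $\sup_x\|(I-\Pi)K_x\|_{\mathcal H}^2\le Cq^{2s-d}$. So the eigenvalues of $L_\rho$ after the first $\operatorname{rank}\Pi$ sum to at most $Cq^{2s-d}$. The trace in (b) is therefore at most $C(q^{-d}+\mu^{-1}q^{2s-d})$. Take $q\asymp\mu^{1/(2s)}$.

Part (c) follows from scaling and disjointness of supports for integer orders, and by interpolation in general. ∎

**Lemma 3.** *Let $u_1,\dots,u_k$ be analytic algebraic functions on an interval, with no difference $u_i-u_j$ constant for $i\ne j$. Then $e^{u_1},\dots,e^{u_k}$ are linearly independent over the algebraic functions.*

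*Proof.* Take a shortest nontrivial relation, divide by its first term and differentiate. The result is a shorter relation, so all its coefficients vanish. Hence some $e^{u_i-u_j}$ with $i\neq j$ is algebraic. But the nonconstant function $u_i-u_j$ has a pole on its compact Riemann surface, and its exponential has an essential singularity there. ∎

**Lemma 4 (Steinwart et al., 2006).** *On a cube, the Gaussian RKHS with $\ell=1$ consists of the restrictions of the entire functions*
$$f(z)=e^{-z\cdot z/2}\sum_{k\in\mathbb N_0^d}c_kz^k,\qquad \|f\|_{\mathcal H}^2=\sum_kk!\,c_k^2<\infty,\quad c_k\in\mathbb R.$$
*They satisfy $|f(z)|\le\|f\|_{\mathcal H}\,e^{|\operatorname{Im}z|^2}$ and tend to zero at infinity in $\mathbb R^d$.*

**Lemma 5.** *Let $\mathcal X$ be a cube.*

*(a) For each $\kappa>0$ there is $C$ with the following property. If $p$ is a real polynomial of degree at most $N$, where $N\ge1$, and $\Omega\subset\mathcal X$ has measure at least $\kappa$, then the coefficients of $p$ have absolute sum at most $C^N\sup_\Omega|p|$.*

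*(b) A function analytic near $\mathcal X$ can be approximated uniformly on $\mathcal X$, within $Ce^{-cN}$, by polynomials of degree at most $N$.*

Part (a) combines the Remez inequality of Brudnyi and Ganzburg (1973) with Bernstein's growth bound in each coordinate and Cauchy's estimate. Part (b) is the multivariate Bernstein theorem; see Trefethen (2017).
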